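\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\crpt}{CR-Prolog$_2$}
\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\m}[1]{\mathit{#1}}
\newcommand{\At}{\mathit{At}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nlp}{\mathsf{nlp}}
\newcommand{\dlp}{\mathsf{dlp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }

\title{Characterizing Polynomial Modular Translations\\ into Standard Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A translation into answer set programs is modular if it can be applied to each rule separately. We determine which rule-based languages have a polynomial, faithful, and modular translation into propositional normal or disjunctive programs, when the translations of different rules may share auxiliary atoms. They are exactly the languages that have some faithful translation into the same target, modular or not, that runs in near-linear time, that is, within the sum over all rules of a fixed polynomial in the rule length. More generally, a polynomial translation that looks at $k$ rules at a time exists iff some translation runs within the $k$-th power of such a bound. For propositional programs with normal regular rules, it follows that LPOD and \crpt\ with static preferences have polynomial modular translations into disjunctive programs, and that three rules at a time suffice for \crpt\ with dynamic preferences.
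\end{abstract}

\section{Introduction}\label{sec:intro}

An extension of answer set programming (ASP) is often explained by compiling it into the standard language. The usual requirements are that the translation be \emph{polynomial}, \emph{faithful}, and \emph{modular} \citep{janhunen99,pearce02}. Whether the first two can be met is a matter of computational complexity. The third, that $\tau(\Pi_1\cup\Pi_2)=\tau(\Pi_1)\cup\tau(\Pi_2)$, has been studied one language at a time. For instance, \citet{lee18a} translate logic programs with ordered disjunction (LPOD) and \crpt\ into standard ASP. Their translations can be exponential after grounding, and they are only ``almost'' modular, because a new rule may change the atoms used to translate all the others. Since preference compares whole answer sets, one may suspect that such a dependence on the whole program is inherent. This raises a general question: which languages can be compiled into ASP rule by rule in polynomial time?

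We answer this question for the notion of modularity just displayed, with propositional normal or disjunctive programs as the target. A polynomial modular translation spends time $\poly(|r|)$ on each rule $r$, so its total time is $\sum_{r\in\Pi}\poly(|r|)$. We call this bound \emph{near-linear}. Our main theorem says that this necessary condition is also sufficient: \emph{every faithful translation that runs in near-linear time can be replaced by a polynomial, faithful, and modular one.} The original translation may sort and number the rules, compute the components of a dependency graph, or inspect the whole program in any other way. Equivalently, a language has a polynomial, faithful, and modular translation into normal programs iff its models can be recognized in nondeterministic near-linear time. For disjunctive programs the same holds with one quantifier alternation.

The theorem also measures how far a language is from being modular. Call a translation \emph{$k$-modular} if it is obtained by translating all subprograms of at most $k$ rules separately. A polynomial and faithful $k$-modular translation exists iff some faithful translation runs within the $k$-th power of a near-linear bound. Thus every polynomial translation can be made $k$-modular for some $k$, and for normal programs we show that each increase of $k$ admits new languages.

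The difficulty is that the translation of a rule must be written without knowing which other rules are present, or how many. Still, whatever rules are put together, their translations must assemble into a program that checks an arbitrary computation about all of them. We use dispersers, a tool from the theory of pseudorandomness, to make every set of rules build almost all of a routing network, and we show how to work with the parts that are missing. We also show that a weak form of disperser is unavoidable for normal programs.

Section~\ref{sec:modular} gives the construction and the main theorem. Section~\ref{sec:pref} applies the theorem to LPOD and \crpt, and Section~\ref{sec:related} discusses earlier work. All proofs are given in the appendix.

\section{Rule-Based Languages to ASP, Rule by Rule}\label{sec:modular}

\subsection{Review: Polynomial, Faithful, and Modular Translations}

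We use the definitions of \citet{pearce02}, with an arbitrary source language.

\head{Syntax:}
Rules and atoms are binary strings. Strings are ordered first by length and then lexicographically, and $\lambda$ is the empty string. The first bit of an atom tells whether it is \emph{visible} or \emph{auxiliary}. A \emph{language} has a polynomial-time decidable set of nonempty strings as its \emph{rules}, and a polynomial-time function $\At$ that gives the finite set of visible atoms of each rule. A \emph{program} $\Pi$ is a finite set of rules, and $\At(\Pi)=\bigcup_{r\in\Pi}\At(r)$.

\head{Semantics:}
The language assigns to each program $\Pi$ a set of subsets of $\At(\Pi)$, called its \emph{models}. We assume nothing about this assignment.

\head{Translations:}
A \emph{translation} $\tau$ maps programs to propositional answer set programs, which may contain constraints. It is \emph{polynomial} if it is computable in polynomial time. It is \emph{faithful} if the models of $\Pi$ are exactly the visible parts of the answer sets of $\tau(\Pi)$, and \emph{one-to-one} if, in addition, each model comes from only one answer set. If the target has weak constraints \citep{calimeri12}, these conditions refer to optimal answer sets. The translation is \emph{modular} if $\tau(\Pi_1\cup\Pi_2)=\tau(\Pi_1)\cup\tau(\Pi_2)$ for all programs $\Pi_1,\Pi_2$.

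We generalize the last notion. For $k\ge1$, the translation is \emph{$k$-modular} if
\[
\tau(\Pi)=\bigcup\{\tau(\Pi') : \Pi'\subseteq\Pi \text{ and $\Pi'$ has at most $k$ rules}\}
\]
for all $\Pi$. So 1-modular is the same as modular.

\begin{example}\label{ex:lists}
Consider a language with rules $\m{left}(x)$ and $\m{right}(x)$ for every nonempty string $x$. The only atom of $\m{left}(x)$ is $a_x$, and the only atom of $\m{right}(x)$ is $b_x$. Suppose that the left rules of $\Pi$ have arguments $x_1<\dots<x_n$ and its right rules have arguments $x'_1<\dots<x'_{n'}$. A set $S\subseteq\At(\Pi)$ is a model iff $n=n'$ and, for each $i$, $S$ contains both or neither of $a_{x_i}$ and $b_{x'_i}$.

The obvious translation sorts the rules. If $n=n'$, it outputs a free choice for each atom and the constraints
\[
\ar a_{x_i},\ \no b_{x'_i} \qquad\qquad \ar b_{x'_i},\ \no a_{x_i} \qquad\qquad (1\le i\le n).
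\]
Otherwise it outputs an inconsistent program. This translation is not $k$-modular for any $k$, since the partner of an atom depends on the whole program.
\end{example}

\subsection{Near-Linear Time and Verifiers}

Let $\Pi^+=\Pi\cup\{\lambda\}$. We treat $\lambda$ as a dummy rule that has no atoms and is always present. For a positive integer $c$, let
\[
\|\Pi\|_c=\sum_{r\in\Pi^+}(|r|+2)^c .
\]
An algorithm that takes $\Pi$ as part of its input has \emph{degree $k$} if it runs in time $O(\|\Pi\|_c^k)$ for some constant $c$. It is \emph{near-linear} if it has degree~1.

Constant factors can be absorbed by increasing $c$, because $\|\Pi\|_{c+1}\ge2\|\Pi\|_c$. Since the rules of a program are distinct strings,
\begin{equation}\label{eq:prefix}
\sum_{r'\in\Pi^+,\ r'\le r}(|r'|+2)^c\ \le\ 2^{|r|+1}(|r|+2)^c .
\end{equation}
Hence, if the terms of $\|\Pi\|_c$ are added to a running total $t$ in increasing order of the rules, the term of $r$ increases $t\log^a t$ by $O((|r|+2)^{c+a})$. This gives
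\begin{equation}\label{eq:log}
\|\Pi\|_c\,\log^a\|\Pi\|_c=O(\|\Pi\|_{c+a}),
\end{equation}
so polylogarithmic factors can be absorbed too. In particular, time $N^k(\log N)^{O(1)}$ in the total length $N$ of $\Pi$ has degree $k$. For programs with $n$ rules of length $(\log n)^{O(1)}$, degree $k$ means time $n^k(\log n)^{O(1)}$.

Algorithms are deterministic and run on a random access machine whose only arithmetic operation is the successor \citep{schonhage80}. The machine has finitely many variables and a memory indexed by the natural numbers, all initially zero. An instruction resets, increments, or copies a variable, branches on the equality of two variables, loads or stores at the address held in a variable, or reads the next input bit. After $t$ steps, every stored number is at most $t$. This machine simulates multitape Turing machines and the usual logarithmic-cost random access machines with polylogarithmic overhead, which by \eqref{eq:log} does not affect the degree.

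An \emph{$\exists$-verifier of degree $k$} for a language is an algorithm $V$ of degree $k$, with a constant $c$, such that $S\subseteq\At(\Pi)$ is a model of $\Pi$ iff
\[
\text{there is $y$ such that $V$ accepts $(\Pi,S,y)$.}
\]
For an \emph{$\exists\forall$-verifier of degree $k$}, the condition is
\[
\text{there is $y$ such that, for all $z$, $V$ accepts $(\Pi,S,y,z)$.}
\]
Here $y$ and $z$ range over the strings of length $\|\Pi\|_c^k$. In both cases such a $y$ is a \emph{witness} for $S$.

\subsection{An Intermediate Language: Modular Circuits}

It is convenient to let rules contribute gates to a circuit first. A \emph{gate definition} consists of a name and says either that the gate is an input or that it is the NAND of two named gates. It may mark the gate as an \emph{alarm}. A \emph{modular circuit} $\cC$ is a polynomial-time function that assigns to each rule $r$, and to $\lambda$, a finite set $\cC(r)$ of gate definitions, such that
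\begin{itemize}
\item any two definitions with the same name are identical, and
\item for every program $\Pi$, the circuit $\cC(\Pi)=\bigcup_{r\in\Pi^+}\cC(r)$ has no cycle.
\end{itemize}
We say that $r$ \emph{installs} the gates in $\cC(r)$. A gate that is used as an argument but is not installed has the value~0. An assignment to the inputs of $\cC(\Pi)$ is \emph{quiet} if it gives every alarm the value~0.

Gate names are atoms, and only inputs may be visible. The normal program $\nlp(\cC(\Pi))$ consists of the following rules.
\[
\begin{array}{ll}
g\ar\no\bar g\qquad \bar g\ar\no g & \text{for each input $g$,}\\
g\ar\no h_1\qquad g\ar\no h_2 & \text{for each gate $g=\mathrm{NAND}(h_1,h_2)$,}\\
\ar g & \text{for each alarm $g$.}
\end{array}
\]

For the disjunctive target, the definition of each input also declares it \emph{outer} or \emph{inner}. Visible inputs are outer. The program $\dlp(\cC(\Pi))$ uses the saturation technique of \citet{eiter95}. It consists of the constraint $\ar\no\m{sat}$, a fact $\m{on}(g)$ for each installed gate $g$, and the following rules.
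\[
\begin{array}{ll}
g\ar\no\bar g\qquad \bar g\ar\no g\qquad T(g)\ar g\qquad F(g)\ar\bar g & \text{for each outer input $g$,}\\[2pt]
T(g)\vee F(g)\qquad T(g)\ar\m{sat}\qquad F(g)\ar\m{sat} & \text{for each inner input $g$,}\\[2pt]
T(g)\ar F(h_i)\qquad F(g)\ar T(h_1),T(h_2) & \text{for each gate $g=\mathrm{NAND}(h_1,h_2)$}\\
F(h_i)\ar\no\m{on}(h_i) & \text{\quad and $i=1,2$,}\\[2pt]
\m{sat}\ar T(g) & \text{for each alarm $g$.}
\end{array}
\]
All new atoms are auxiliary. Both programs are produced gate by gate, so both are polynomial and modular as functions of $\Pi$.

\begin{prop}\label{prop:circuit}
Let $\cC$ be a modular circuit and $\Pi$ a program.
\begin{itemize}
\item[(a)] The answer sets of $\nlp(\cC(\Pi))$ correspond one-to-one to the quiet assignments.
\item[(b)] The answer sets of $\dlp(\cC(\Pi))$ correspond one-to-one to the assignments to the outer inputs that have no quiet extension.
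\end{itemize}
In both cases, the visible part of an answer set is the set of visible inputs that have the value~1.
\end{prop}

We describe circuits in terms of \emph{registers}, which are named tuples of gates. To define a register as a polynomial-time function of other registers, we install the standard polynomial-size circuit for that function and name its gates after the register. The definition of a register will always be determined by its name, so rules that install the same register agree on it. A register that is not installed reads as zero.

\subsection{Turning Verifiers into Modular Circuits}

The construction has two parts. The first lets rules compare data without knowing each other's names. The second divides the run of a verifier among the rules and uses the first to check that the pieces fit together.

\subsubsection{Match Packets Held by Different Rules}\label{sssec:match}

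Let $p$ be a polynomial. Suppose that, in a given modular circuit, each rule $r$ (including $\lambda$) has $p(|r|)$ registers of its own, called \emph{slots}. A slot is empty or holds a \emph{packet}, which consists of a \emph{sign}, $+$ or $-$, and a nonempty string of length at most $p(|r|)$, its \emph{key}. We want to check that the positive and negative packets have the same keys. Two tools are needed.

A \emph{group} $\gamma$ has members named by strings. Each member $x$ has a register $\m{val}(\gamma,x)$, of a width $d$ that is fixed for the group.

\begin{lemma}\label{lem:sum}
By letting each rule that installs $\m{val}(\gamma,x)$ install further gates, computable in time $\poly(|\gamma|+|x|+d)$, one can provide registers $\m{before}(\gamma,x)$ and $\m{total}(\gamma)$. They hold, modulo $2^d$, the sum of the values of the installed members smaller than $x$ and the sum of the values of all installed members. The only $\m{val}$ registers with a path through the new gates to $\m{before}(\gamma,x)$ are those of smaller members.
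\end{lemma}

The second tool is a consequence of the dispersers of \citet{tashma07}.

\begin{lemma}\label{lem:disp}
Given a nonempty string $x$ and integers $j,q\ge1$, one can compute in time $\poly(|x|+j+q)$ a list $\Gamma_{j,q}(x)\subseteq\{0,1\}^j$ with the following property. For every set $A$ of at least $2^j/q$ nonempty strings, the lists of the members of $A$ together omit at most $2^j/q$ elements of $\{0,1\}^j$.
\end{lemma}

Keys of different lengths are handled by separate gates. Fix a length $w\ge1$ and let $q=16(w+2)^2$. A slot of $r$ takes part if $w\le p(|r|)$, and it counts as empty unless its key has length $w$. Each slot is named by a nonempty string that encodes its rule and its number. An empty register is all zeros, and packets have nonzero codes.

The check runs in phases $j=w+2,w+1,\dots,1$, each with its own gates. A packet is \emph{pending} until some phase cancels it. The \emph{cells} of phase $j$ are the strings in $\{0,1\}^j$, which we also read as numbers. For every slot $x$ that takes part, empty or not, its rule installs all registers of the cells in $\Gamma_{j,q}(x)$. A cell that no rule installs is \emph{missing}. A phase has four stages.

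\head{1.} \emph{Place.}
In increasing order of their names, the slots with a pending packet copy it into the first free cell on their list, if there is one. To implement this, each cell $u$ has a group $\gamma_u$ whose members are the slots that list $u$. The value of a member is its packet if it chooses $u$, and zero otherwise. So $u$ is free for $x$ iff $\m{before}(\gamma_u,x)=0$, and the content of $u$ is $\m{total}(\gamma_u)$.

\head{2.} \emph{Sort.}
The placed packets go through $w+1$ passes of radix sort. The first pass examines the sign, with $+$ read as 0. The others examine the bits of the key, from the least to the most significant.

In a pass, the $n_0$ packets whose examined bit is 0 receive the destinations $0,\dots,n_0-1$ in their current order. The others receive $n_0,n_0+1,\dots$ in their current order. These numbers are computed by Lemma~\ref{lem:sum}, using two groups of width $j+1$ whose members are the installed cells.

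The packets then travel for $j$ steps. In step $i$, a packet moves to the cell whose address is obtained by replacing the $i$-th least significant bit of its current address with that of its destination. For each pass and step, a cell has two registers, one for each value of the examined bit. We call these the two \emph{lanes}. A register receives a packet, with its destination, from the previous register of the same lane, either in the same cell or in the cell that differs in bit $i$. We will see that two packets never compete for a register. A packet sent to a missing cell is \emph{lost} for this phase, and its slot keeps the original.

\head{3.} \emph{Cancel.}
After the last pass, if cell $u$ holds a positive packet and cell $u+1$ holds a negative packet with the same key, both packets are marked.

\head{4.} \emph{Report.}
The marks are sent back along the paths of the packets. Each register on the way has a mark gate, which copies the mark of the register to which its content moved. A slot copies the mark of the cell in which it placed its packet. If this mark is set, the packet is cancelled.

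\medskip
After phase 1, each slot raises an alarm if its packet is still pending.

\begin{prop}\label{prop:match}
The construction extends the given circuit to a modular circuit with the same inputs. For every program and every assignment:
\begin{itemize}
\item[(a)] if no new alarm is raised, then every key occurs equally often with the two signs;
\item[(b)] if every key that occurs does so exactly once with each sign, then no new alarm is raised.
\end{itemize}
\end{prop}

\subsubsection{Divide a Computation among the Rules}\label{sssec:run}

Let $X$ be a polynomial-time function that assigns a list of input gates to each rule and to $\lambda$. Different lists may overlap. Given $\Pi$ and an assignment $\alpha$ to the gates listed for $\Pi^+$, let $e(\Pi,\alpha)$ be the concatenation of blocks $e_r$ for $r\in\Pi^+$, in increasing order. The block $e_r$ is a self-delimiting encoding of $r$, of the values of $\alpha$ on $X(r)$, and of a bit that tells whether $r$ is last.

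Fix an algorithm $\cA$ and a constant $c$. We may assume that $\cA$ does not read beyond the last block, that it idles after halting, and that each step reads and then writes exactly one memory location. A \emph{configuration} consists of the instruction counter, the variables, and the input position. Rule $r$ is responsible for $T_r=(|r|+2)^c$ consecutive steps.

\head{1.}
Rule $r$ installs $X(r)$ and further inputs of its own, called its \emph{record}. The record contains
\begin{itemize}
\item a string $r'$, meant to be the predecessor of $r$ in $\Pi^+$ (absent for $\lambda$);
\item numbers $i_r$ and $t_r$, meant to be the position of $e_r$ in the input and the first step of $r$;
\item for each step $t=t_r,\dots,t_r+T_r-1$, a configuration $Q_t$, the value $v_t$ read from memory, the time stamp $s_t$ of that value, and the input bit $b_t$ if the step reads one;
\item for each offer in the table below, a bit that tells whether the offer is \emph{used}.
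\end{itemize}
Numbers are stored in fields of $B(|r|+1)$ bits, for a sufficiently large constant $B$.

\head{2.}
From $Q_t$, $v_t$, and $b_t$, the rule computes the memory address $a_t$, the input position $\pi_t$, the value $v'_t$ written, and the next configuration $Q'_t$. It then makes the following requests and offers.
\[
\begin{array}{l|l|l}
 & \text{requests} & \text{offers}\\ \hline
\text{once} & (\m{rule},r',i_r,t_r)\ \text{ if } r\ne\lambda & (\m{rule},r,i_r+|e_r|,t_r+T_r)\\[2pt]
\text{for } 0\le h<|e_r| & & (\m{in},i_r+h,e_r[h])\\[2pt]
\text{for each step } t & (\m{conf},t,Q_t)\ \text{ if } t>0 & (\m{conf},t+1,Q'_t)\\
 & (\m{mem},a_t,v_t,s_t) & (\m{mem},a_t,v'_t,t+1)\\
 & (\m{in},\pi_t,b_t)\ \text{ if input is read} & (\m{mem},t,0,0)
\end{array}
\]
The rule regards itself as last iff its $\m{rule}$ offer is not used. The offer $(\m{mem},t,0,0)$ supplies the initial content of location $t$.

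\head{3.}
Each request is put into a slot as a negative packet, and each used offer as a positive packet. Keys are encoded in a fixed way that does not depend on field widths. We apply the construction of Section~\ref{sssec:match} to these slots.

\head{4.}
Rule $r$ raises a local alarm unless all of the following hold: its record is well formed, with all unused bits zero; $s_t\le t$ for each of its steps; $r'<r$ if $r\ne\lambda$; $i_r=t_r=0$ and $Q_0$ is initial if $r=\lambda$; and its final configuration is accepting if it regards itself as last.

\begin{prop}\label{prop:run}
The construction gives a modular circuit. For all $\Pi$ and $\alpha$, the assignment $\alpha$ has exactly one quiet extension if $\cA$ accepts $e(\Pi,\alpha)$ within $\|\Pi\|_c$ steps, and it has none otherwise.
\end{prop}

\subsection{The Characterization}

Applying Propositions~\ref{prop:circuit} and~\ref{prop:run} with $k$-tuples of rules in the role of rules gives the main result.

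\begin{thm}\label{thm:main}
For any language and any $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] The language has a polynomial, faithful, $k$-modular translation into normal (disjunctive, respectively) programs.
\item[(b)] It has a faithful translation of degree $k$ into normal (disjunctive, respectively) programs.
\item[(c)] It has an $\exists$-verifier ($\exists\forall$-verifier, respectively) of degree $k$.
\end{itemize}
The conversions preserve the number of answer sets or witnesses for each model. In particular, one-to-one translations remain one-to-one. Conditions (a) and (b) are also equivalent for normal (disjunctive, respectively) programs with weak constraints whose weights and levels are written in binary.
\end{thm}

\begin{cor}\label{cor:hier}
A language with a polynomial and faithful translation into one of these targets has a polynomial, faithful, $k$-modular translation into it for some $k$. For every $k\ge1$, some language has a polynomial and faithful translation into normal programs that is $(k+1)$-modular, but none that is $k$-modular.
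\end{cor}

\noindent{\sl Example~\ref{ex:lists} (Continued)}\ \
Sorting takes near-linear time. By Theorem~\ref{thm:main}, the language has a polynomial, faithful, one-to-one, modular translation into normal programs.

\medskip
The next proposition shows that every polynomial, faithful, and modular translation of this example contains a weak form of the lists in Lemma~\ref{lem:disp}. For each $K$ there is a fixed pool of about $K$ atoms, an inverse polynomial fraction of which is reached by any $K$ rules.

\begin{prop}\label{prop:necessary}
Let $\tau$ be a polynomial, faithful, and modular translation of the language of Example~\ref{ex:lists} into normal programs. Let $N(x)$ consist of $a_x$ and the atoms of $\tau(\{\m{left}(x)\})$. There is a polynomial $p$ such that, for all $\ell\ge1$ and $1\le K\le2^\ell$, some set $U$ of at most $Kp(\ell)$ atoms satisfies
\[
\Bigl|\,U\cap\bigcup_{x\in A}N(x)\Bigr|\ \ge\ \frac{K}{p(\ell)}
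\qquad\text{for every $A\subseteq\{0,1\}^\ell$ with $|A|=K$.}
\]
\end{prop}

\section{LPOD and \crpt\ to Disjunctive Programs}\label{sec:pref}

\subsection{Review: LPOD and \crpt}

We follow the presentation of \citet{lee18a}. Programs are propositional, and \emph{regular} rules are normal rules or constraints.

\head{LPOD:}
Besides regular rules, an LPOD \citep{brewka02} may contain \emph{ordered rules} $C^1\times\dots\times C^n\ar\m{Body}$. Option $j$ of such a rule is $C^j\ar\m{Body},\no C^1,\dots,\no C^{j-1}$. Choosing one option for every ordered rule gives a normal program, and the answer sets of these programs are the \emph{candidate answer sets}. The \emph{satisfaction degree} of an ordered rule in a candidate $S$ is 1 if its body is false in $S$, and otherwise the least $j$ with $C^j\in S$. Write $S^j$ for the set of ordered rules with satisfaction degree $j$. There are four criteria for $S_1$ to be better than $S_2$.
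\begin{itemize}
\item \emph{Cardinality:} $|S_1^j|>|S_2^j|$ for the least $j$ at which these numbers differ.
\item \emph{Inclusion:} $S_1^j\supsetneq S_2^j$ for the least $j$ at which these sets differ.
\item \emph{Pareto:} some satisfaction degree is smaller in $S_1$, and none is larger.
\item \emph{Penalty sum:} the sum of the satisfaction degrees is smaller in $S_1$.
\end{itemize}
The models are the \emph{preferred answer sets}, that is, the candidates for which no better candidate exists.

\head{\crpt:}
A \crpt\ program \citep{balduccini03} has regular rules, ordered rules, and \emph{consistency-restoring} versions of both. Each non-regular rule carries an index $i$. (We give no models to a set of rules in which an index is repeated.) Indices and terms $\m{choice}(i,j)$ are called \emph{names}, and atoms $\m{prefer}(a,b)$ relate names. The predicates $\m{appl}$, $\m{fired}$, and $\m{isPreferred}$ do not occur in $\Pi$.

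The normal program $H^0_\Pi$ is formed by adding $\m{appl}(i)$ to the body of each consistency-restoring rule $i$ and then replacing each ordered rule $i$ with
\[
\begin{array}{lll}
C^j\ar\m{Body},\m{appl}(\m{choice}(i,j)) & \m{fired}(i)\ar\m{appl}(\m{choice}(i,j)) & (1\le j\le n)\\
\ar\m{Body},\no\m{fired}(i) & \m{prefer}(\m{choice}(i,j),\m{choice}(i,j+1)) & (1\le j<n).
\end{array}
\]
The program $H_\Pi$ also defines $\m{isPreferred}$ as the transitive closure of $\m{prefer}$. Its constraints forbid $\m{isPreferred}(a,a)$, and they forbid $\m{appl}(a)$, $\m{appl}(b)$, and $\m{isPreferred}(a,b)$ from holding together.

A \emph{generalized answer set} is an answer set of $H_\Pi$ extended with any set of its $\m{appl}$ atoms as facts. One such set $G'$ \emph{dominates} another, $G$, \emph{through $(a,b)$} if $\m{appl}(a)\in G'$, $\m{appl}(b)\in G$, and both contain $\m{isPreferred}(a,b)$. The undominated ones are the \emph{candidates}. The models are the restrictions to $\At(\Pi)$ of those candidates whose set of $\m{appl}$ atoms is minimal among the candidates. Preferences are \emph{static} if $\m{prefer}$ occurs in heads only in regular facts. The unrestricted language has \emph{dynamic} preferences.

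\subsection{Turning LPOD and \crpt\ into Disjunctive Programs}

By Theorem~\ref{thm:main}, it is enough to give $\exists\forall$-verifiers. For LPOD and for static preferences, the universal string $z$ describes a possible competitor of the proposed model. Dynamic preferences seem to need a third quantifier, since a competitor counts only if nothing dominates it. We avoid this quantifier by including in the witness one potential dominator for each pair of names.

\begin{thm}\label{thm:pref}
For propositional programs with normal regular rules, there are polynomial and faithful translations into disjunctive programs without weak constraints that are
\begin{itemize}
\item[(a)] modular and one-to-one, for LPOD under each of the four criteria;
\item[(b)] modular, for \crpt\ with static preferences;
\item[(c)] 3-modular, for \crpt\ with dynamic preferences.
\end{itemize}
\end{thm}

Under the Pareto and inclusion criteria, brave reasoning for LPOD is $\Sigma^P_2$-complete \citep{brewka04}, while for normal programs with weak constraints it is in $\Delta^P_2$ \citep{buccafurri00}. For these criteria, the disjunction in (a) therefore cannot be replaced by weak constraints unless $\Sigma_2^P=\Delta_2^P$. We do not know whether the number 3 in (c) can be lowered.

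\section{Related Work and Conclusion}\label{sec:related}

We have shown that the existence of a polynomial, faithful, $k$-modular translation into propositional normal or disjunctive programs depends only on the time needed to verify a model. To show that such a translation exists, it suffices to give a verifier. To show that none exists, one must prove a lower bound on nondeterministic or alternating time.

The result concerns expressive power, and the polynomials in the construction are too large for practical use. The translations share auxiliary atoms between rules and depend on how rules are spelled. Every rule is translated, including facts, so we do not claim strong faithfulness in the sense of \citet{pearce02}.

The comparison of nonmonotonic logics by polynomial, faithful, and modular translations was developed by \citet{gottlob95} and \citet{janhunen99,janhunen06}. Their impossibility results concern other targets or other forms of modularity, in which, for example, facts are left unchanged or auxiliary atoms are private to a module. They do not conflict with Theorem~\ref{thm:main}. Positive results have been obtained for individual languages, such as nested programs \citep{pearce02}. \citet{janhunen04} give a linear and faithful but non-modular translation of circumscription, which is the kind of translation that condition (b) accepts.

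For preferences, the closest work is that of \citet{lee18a}, who also reduce LPOD to the preference language of asprin \citep{lee18b}. Polynomial compilations of guess-and-check programs and of optimization criteria into disjunctive programs are obtained by meta-programming \citep{eiter06,gebser11}. There the source program is represented by facts, and a grounder processes all of them together with an interpreter. Our modularity holds for the propositional program itself. Likewise, the theorems that normal and disjunctive programs capture NP and $\Sigma_2^P$ \citep{schlipf95,eiter97} use programs with variables, and they do not relate the exponent of the running time to modularity.

The components of our construction have precedents. Greedy on-line matching in expanding graphs comes from work on Kolmogorov complexity \citep{musatov11,bauwens13,teutsch14,zimand13}, where the last three papers use the same dispersers as we do. Prefix sums on a tree \citep{ladner80} and collision-free packing on a hypercube \citep{nassimi81} are classical, and computing in networks with adversarial faults was studied by \citet{dwork88}. Checking a run through time-stamped memory accesses follows \citet{gurevich89} and \citet{blum94}. To our knowledge, the characterization is new, and so is the way in which an arbitrary set of rules assembles the circuit that checks the run.

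\appendix

\section{Proof of Proposition~\ref{prop:circuit}}

We use the splitting theorem of \citet{lifschitz94}.

\head{(a)}
The rules for the inputs have one answer set for each assignment. The rules for the other gates are acyclic, so each of these answer sets has a unique extension. In it, an installed NAND gate is true iff one of its arguments is false. A gate that is not installed heads no rule and is false. The extension therefore gives every gate its value in the circuit, and the constraints keep exactly the quiet assignments.

\head{(b)}
Split off the $\m{on}$ facts and the rules that choose between $g$ and $\bar g$, and fix an assignment to the outer inputs. Apart from $\ar\no\m{sat}$, what remains is a positive disjunctive program $P$.

Let $M^*$ be the closure of $\{\m{sat}\}$ under the non-disjunctive rules of $P$. For an assignment $\beta$ to the inner inputs, let $M_\beta$ be the closure under the same rules of
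\[
\{T(g):\beta(g)=1\}\cup\{F(g):\beta(g)=0\}.
\]
These sets are models of $P$, and $M_\beta\subseteq M^*$. Every model of $P$ contains some $M_\beta$, and every model with $\m{sat}$ contains $M^*$.

By induction along the circuit, the rules that do not mention $\m{sat}$ derive from $\beta$ exactly the atoms $T(g)$ and $F(g)$ that state the correct values of the gates. So if $\beta$ is a quiet extension, then $\m{sat}\notin M_\beta$. Otherwise $\m{sat}\in M_\beta$, and $M_\beta=M^*$. Consequently $P$ has a minimal model containing $\m{sat}$ iff no $\beta$ is quiet, and that model is then $M^*$. \qed

\section{Proof of Proposition~\ref{prop:match}}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Encode $x$ as $\hat x=1^{|x|}0x$. No code is a prefix of another, and the lexicographic order of the codes is our order of the strings. For every prefix $v$ of $\hat x$, install two registers
\[
\m{sum}(\gamma,v)=
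\begin{cases}
\m{val}(\gamma,x) & \text{if } v=\hat x,\\
\m{sum}(\gamma,v0)+\m{sum}(\gamma,v1) & \text{otherwise,}
\end{cases}
\]
\[
\m{pre}(\gamma,v)=
\begin{cases}
0 & \text{if } v=\lambda,\\
\m{pre}(\gamma,v') & \text{if } v=v'0,\\
\m{pre}(\gamma,v')+\m{sum}(\gamma,v'0) & \text{if } v=v'1.
\end{cases}
\]
The string $v$ determines whether it is a complete code, so these definitions depend only on $\gamma$ and $v$. If no installed member has a code extending $v$, then $\m{sum}(\gamma,v)$ is not installed and reads as zero. By induction, $\m{sum}(\gamma,v)$ is the sum over the members whose codes extend $v$, and $\m{pre}(\gamma,v)$ is the sum over the members whose codes branch off to the left of $v$. Only those members have a path to the respective register. Take $\m{total}(\gamma)=\m{sum}(\gamma,\lambda)$ and $\m{before}(\gamma,x)=\m{pre}(\gamma,\hat x)$.
\end{proof}

Lemma~\ref{lem:disp} uses two published results.

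\head{Dispersers}
(\citealp{tashma07}; see also \citealp[Theorem~3]{zimand13}).
{\sl There is a constant $\delta>0$ with the following property. For all $\ell\ge1$ and $1\le K\le2^\ell$, there are an integer $m$ with $2^m\ge\delta K/\ell^3$ and a map, uniformly computable in time $\poly(\ell)$, from $\{0,1\}^\ell$ to lists of elements of $\{0,1\}^m$, such that the lists of any $K$ strings cover at least half of $\{0,1\}^m$.}

\head{Small-bias sets}
\citep{naor93}.
{\sl Given $j$ and $\varepsilon>0$, one can construct in time $\poly(j/\varepsilon)$ a nonempty multiset $E\subseteq\{0,1\}^j$ such that the average of $(-1)^{a\cdot e}$ over $e\in E$ has absolute value at most $\varepsilon$ for every nonzero $a\in\{0,1\}^j$.}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Let $\ell=|x|$ and $K_\ell=\lceil 2^j/(2q\ell^2)\rceil$. If $K_\ell>2^\ell$, let the list be empty. Otherwise, take the list of $x$ in the disperser for $\ell$ and $K_\ell$. If $m\ge j$, cut its elements to their first $j$ bits. If $m<j$, extend them to length $j$ in all possible ways. There are $2^{j-m}\le2q\ell^5/\delta$ such ways. In either case the lists of any $K_\ell$ strings of length $\ell$ cover at least half of $\{0,1\}^j$. Let $E$ have bias $\varepsilon=1/(2q)$, and let $\Gamma_{j,q}(x)$ consist of all $u\oplus e$ with $u$ on the list and $e\in E$.

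It suffices to consider a finite $A$ with $|A|\ge2^j/q$. Since $\sum_{\ell\ge1}1/(2\ell^2)<1$, there is an $\ell$ such that $A$ has at least $|A|/(2\ell^2)$, and hence at least $K_\ell$, members of length $\ell$. Before $E$ is added, their lists cover a set $U$ of density at least $1/2$. Let $W$ be the complement of $U\oplus E$, and let $\mu$ be its density. The Cayley graph of $E$ has no edge between $U$ and $W$, and its nontrivial normalized eigenvalues have absolute value at most $\varepsilon$. The expander mixing lemma gives $\mu/2\le\varepsilon^2$, so $\mu\le1/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
\emph{The result is a modular circuit.}
For a rule $r$, the number of slots and the values of $w$, $j$, and $q$ are polynomial in $|r|$. By Lemma~\ref{lem:disp}, the rule installs polynomially many cells. The registers of a cell, including its memberships in the groups of stage~2, have size $\poly(w)$, and their definitions depend only on $w$, $j$, and the address. The memberships of a slot in the groups of stage~1 have polynomial size by Lemma~\ref{lem:sum}.

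The phases and stages are computed one after another. Within stage~1, the choice of a slot depends only on the choices of smaller slots. Stage~2 follows the order of the passes and steps, and stage~4 follows the reverse order on separate gates. So there is no cycle.

\smallskip\noindent\emph{Packets do not collide.}
Consider two packets in the same lane of a pass, with starting cells $u<u'$ and destinations $v<v'$. The destinations in a lane are consecutive numbers, assigned in order to packets in distinct cells. Hence $0<v'-v\le u'-u$. After step $i$, a packet's address has the $i$ low bits of its destination and the remaining bits of its starting cell. If the two addresses were equal, we would have $u'-u<2^i$, and $2^i$ would divide $v'-v$. This is impossible. At the end of the pass, packets from both lanes are in distinct cells, because all destinations are distinct. This argument makes no assumption on the keys.

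\head{(a)}
Each placed packet follows a single path and is never duplicated. In stage~3, a positive packet can be paired only with its right neighbor, and a negative packet only with its left neighbor. So the marked pairs are disjoint, and stage~4 cancels exactly the marked packets. If no alarm is raised, all packets have been divided into pairs with equal keys and opposite signs.

\head{(b)}
Fix $w$. By the hypothesis, the pending packets always form pairs, with a different key for each pair. We claim that at most $2^{j-1}$ packets are pending before phase $j$ and at most $2^{j-2}$ after it. The first bound holds for $j=w+2$ because there are $2^w$ keys, and for smaller $j$ it is the second bound of the previous phase.

Suppose that $n\le2^{j-1}$ packets are pending before phase $j$. If $n\le2^{j-2}$, there is nothing to prove. Otherwise $n\ge2^j/q$, and Lemma~\ref{lem:disp}, applied to the pending slots, shows that at most $2^j/q$ cells are missing. Each missing cell loses at most one packet per lane and step. So at most $2(w+1)j\cdot2^j/q$ packets are lost.

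If a slot fails to place its packet, then every cell on its list is occupied. At most $n\le2^{j-1}<(1-1/q)2^j$ cells are occupied. By Lemma~\ref{lem:disp}, fewer than $2^j/q$ slots fail.

Each pass is stable, and losses do not change the relative order of the other packets. Thus the destinations in the last pass are consecutive numbers assigned in the order of key and then sign. If both packets with some key are placed and neither is lost, they end in adjacent cells with the positive one first, and they are cancelled. Every pair that remains pending therefore contains a packet that was lost or not placed. The number of remaining packets is at most
\[
2\bigl(2(w+1)(w+2)+1\bigr)\frac{2^j}{16(w+2)^2}\ \le\ 2^{j-2}.
\]
This proves the claim. After phase~1 the bound is $1/2$, so no packet is pending.
\end{proof}

\section{Proof of Proposition~\ref{prop:run}}

The record of $r$ has size $\poly(|r|)$. The slots and the local alarm of $r$ are polynomial-time functions of the record and of the values of $X(r)$. By Proposition~\ref{prop:match}, the construction is a modular circuit.

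\head{A quiet extension describes the run.}
Consider a quiet extension of $\alpha$. By Proposition~\ref{prop:match}(a), the requests can be matched one-to-one with equal used offers. Fix such a matching, and let $\lambda=r_0<r_1<\dots<r_n$ be the members of $\Pi^+$.

For $h\ge1$, the $\m{rule}$ request of $r_h$ is matched with the $\m{rule}$ offer of a smaller rule. By induction on $h$, the offers of $r_0,\dots,r_{h-2}$ are matched with the requests of $r_1,\dots,r_{h-1}$. So $r_h$ is matched with $r_{h-1}$. It follows that only $r_n$ regards itself as last, and that
\[
i_r=\sum_{r''<r}|e_{r''}|,\qquad t_r=\sum_{r''<r}T_{r''},
\]
where $r''$ ranges over $\Pi^+$. Thus the $\m{in}$ offers describe exactly $e(\Pi,\alpha)$, and each step $t<\|\Pi\|_c$ belongs to exactly one rule.

We show by induction on $t$ that $Q_t$, $v_t$, and $b_t$ are those of the run of $\cA$. We show at the same time that $s_t=t'+1$ for the last step $t'<t$ that accesses $a_t$, and that $s_t=0$ if there is no such step.

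The configuration $Q_0$ is checked locally. For $t>0$, the $\m{conf}$ request can be matched only with the offer of step $t-1$, so $Q_t$ is correct. Hence $a_t$ and $\pi_t$ are correct, and an $\m{in}$ request forces the correct $b_t$.

Since $s_t\le t$, the $\m{mem}$ request is matched with the initial offer for $a_t$ or with the offer of an earlier step that accesses $a_t$. By the induction hypothesis, each of these offers except the most recent one is already matched with the request of the next step that accesses $a_t$. So step $t$ is matched with the most recent one, and $v_t$ and $s_t$ are as claimed.

The local check of $r_n$ now shows that $\cA$ accepts within $\|\Pi\|_c$ steps. All fields of the records are determined, except possibly the bits that mark offers as used. These are determined too: the offers are pairwise distinct, so an offer is used iff it equals a request. Hence there is at most one quiet extension.

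\head{An accepting run gives a quiet extension.}
Suppose that $\cA$ accepts within $\|\Pi\|_c$ steps. Fill in the records from its run, and mark as used the offers that are requested. Apart from the instruction counter, the numbers occurring in step $t$ are at most $t+1$. By \eqref{eq:prefix}, they have $O(|r|+1)$ bits when the step belongs to $r$. The same holds for $i_r$, because block lengths are polynomial in rule lengths. So the records fit into their fields if $B$ is large enough.

The requests are pairwise distinct, and each equals exactly one offer. In particular, the initial offer for $a_t$ exists because $a_t\le t$. By Proposition~\ref{prop:match}(b), the matching raises no alarm, and the local checks succeed. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $\Pi^{[k]}$ be the set of all $k$-tuples $\rho=(r_1,\dots,r_k)$ of members of $\Pi^+$. Encode each tuple as a nonempty string whose length is at least $\sum_i|r_i|$ and at most $O(1+\sum_i|r_i|)$. Let $n_c(\rho)=\prod_i(|r_i|+2)^c$. Then
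\begin{equation}\label{eq:tuples}
\sum_{\rho\in\Pi^{[k]}}n_c(\rho)=\|\Pi\|_c^k,\qquad
(|\rho|+2)^c=O(n_c(\rho)),\qquad
n_c(\rho)\le(|\rho|+2)^{ck}.
\end{equation}
In particular, $\|\Pi\|_c^k\le\|\Pi^{[k]}\|_{ck}$.

\head{(a) implies (b).}
The program $\tau(\Pi)$ is the union of the programs $\tau(\{r_1,\dots,r_k\}\setminus\{\lambda\})$ over all tuples $\rho\in\Pi^{[k]}$. Each is computed in time $\poly(|\rho|)$. By \eqref{eq:tuples} and \eqref{eq:log}, computing them all and removing duplicates by sorting has degree $k$. This argument also applies with weak constraints.

\head{(b) implies (c).}
Choose $c$ such that $\|\Pi\|_c^k$ bounds the number of atoms of $P=\tau(\Pi)$. The verifier computes $P$ and numbers its atoms by sorting. It reads $y$ as the characteristic vector of a set $M$ of these atoms followed by zeros, and rejects if $y$ has any other form. It checks that the visible part of $M$ is $S$ and that $M$ satisfies $P$.

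In the normal case, it also checks that $M$ is the least model of the reduct $P^M$, by the linear-time algorithm of \citet{dowling84}. In the disjunctive case, it reads a set $M'$ from $z$ and checks that $M'$ is not a proper subset of $M$ satisfying $P^M$. The verifier has degree $k$, and the witnesses for $S$ correspond one-to-one to the answer sets of $P$ with visible part $S$.

\head{(c) implies (a).}
Let $V$ be a verifier with constant $c$. We use Proposition~\ref{prop:run} with tuples in the role of rules. Let $X(\lambda)$ be empty. Let $X(\rho)$ consist of the visible atoms of the components of $\rho$ and of new gates $y_{\rho,i}$ for $0\le i<n_c(\rho)$. In the disjunctive case, add gates $z_{\rho,i}$ for the same range. By \eqref{eq:tuples}, an assignment $\alpha$ to these gates for $\Pi^{[k]}$ is the same as a set $S\subseteq\At(\Pi)$ together with a string $y$, or two strings $y$ and $z$, of length $\|\Pi\|_c^k$.

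Let $\cA$ recover $\Pi$, $S$, and the strings from $e(\Pi^{[k]},\alpha)$ and then run $V$. In the normal case, $\cA$ accepts iff $V$ accepts. In the disjunctive case, $\cA$ accepts iff $V$ rejects. It runs in time $O(\|\Pi\|_d^k)$ for some $d$, and hence within $\|\Pi^{[k]}\|_{d'}$ steps for some $d'$. Let $\cC$ be the circuit of Proposition~\ref{prop:run} for $\cA$ and $d'$.

In the normal case, put $\tau'(\Pi)=\nlp(\cC(\Pi^{[k]}))$. By Propositions~\ref{prop:circuit}(a) and~\ref{prop:run}, its answer sets correspond one-to-one to the pairs $(S,y)$ accepted by $V$.

In the disjunctive case, declare the visible atoms and the gates $y_{\rho,i}$ outer, and declare the gates $z_{\rho,i}$ and all records inner. Put $\tau'(\Pi)=\dlp(\cC(\Pi^{[k]}))$. A pair $(S,y)$ has a quiet extension iff $V$ rejects $(\Pi,S,y,z)$ for some $z$. By Proposition~\ref{prop:circuit}(b), the answer sets correspond one-to-one to the pairs in which $y$ is a witness for $S$.

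In both cases the visible part of the answer set is $S$, so $\tau'$ is faithful and the numbers are preserved. The program $\tau'(\Pi)$ is the union of a fixed program and of one program for each $\rho\in\Pi^{[k]}$, computed from $\rho$ alone in polynomial time. A tuple mentions at most $k$ rules, and $\Pi'\subseteq\Pi$ implies $\Pi'^{[k]}\subseteq\Pi^{[k]}$. So $\tau'$ is polynomial and $k$-modular.

\head{(b) implies (a) with weak constraints.}
Let $P=\tau(\Pi)$. Its answer sets are compared lexicographically by their penalties, starting from the highest level. To the penalty of $M$ at each level, add the sum $W$ of the absolute values of the weights at that level, and write the result in $\lceil\log_2(2W+1)\rceil$ bits. Concatenate these fields, highest level first, into a number $\m{cost}(M)$. The optimal answer sets are those of least cost. Computing the cost has degree $k$, and we may choose $c$ such that the cost fits into $\|\Pi\|_c^k$ bits.

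Carry out the two preceding steps for $P$ without its weak constraints, with additional outer inputs $u_{\rho,i}$ for $0\le i<n_c(\rho)$. Order these gates by $\rho$ and then by $i$, and read them as a binary number in which later gates are more significant. Let the verifier also check that this number is $\m{cost}(M)$. The answer sets of the resulting program correspond one-to-one to the answer sets of $P$ whose visible part is contained in $\At(\Pi)$. By faithfulness, the latter include all optimal answer sets of $P$.

Let $L(\rho,i)$ be the number whose binary expansion is $1\rho$ followed by $i$ written in $ck(|\rho|+2)$ bits. This number increases strictly along the order of the gates. To the program for $\rho$, add the weak constraints
\[
:\sim u_{\rho,i}.\ \ [1@L(\rho,i)]\qquad(0\le i<n_c(\rho)).
\]
They minimize the binary number, so they select the answer sets that correspond to optimal answer sets of $P$. \qed

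\section{Proof of Corollary~\ref{cor:hier}}

A polynomial-time algorithm has degree $k$ for some $k$, so the first claim follows from Theorem~\ref{thm:main}.

By the nondeterministic time hierarchy theorem \citep{cook73}, there is a set $D$ of strings in $\mathrm{NTIME}(n^{k+1})\setminus\mathrm{NTIME}(n^{k+1/2})$. Consider the language whose rules are pairs $(i,b)$ of a binary number and a bit, with no atoms. For a string $x=x_1\dots x_n$, let $\Pi_x=\{(i,x_i):1\le i\le n\}$. Let $\emptyset$ be a model of $\Pi_x$ iff $x\in D$, and let all other programs have no model.

For every $c$ we have $\|\Pi_x\|_c=n(\log n)^{O(1)}$. A witness can list the choices of the machine for $D$, so the language has an $\exists$-verifier of degree $k+1$. An $\exists$-verifier of degree $k$ would recognize $D$ in time $n^k(\log n)^{O(1)}$ on a nondeterministic random access machine. Nondeterministic multitape Turing machines simulate such machines with polylogarithmic overhead \citep{gurevich89}, which contradicts the choice of $D$. Now apply Theorem~\ref{thm:main}. \qed

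\section{Proof of Proposition~\ref{prop:necessary}}

Let $N'(x)$ consist of $b_x$ and the atoms of $\tau(\{\m{right}(x)\})$, and extend $N$ and $N'$ to sets of strings by union. Let $D=\poly(\ell)$ bound $|N(x)|$ and $|N'(x)|$ for $|x|=\ell$, and put $h=\log_2(2^{\ell+1}D+1)$.

Take $K$-element sets $A,B\subseteq\{0,1\}^\ell$. Let $P$ be the translation of the left rules for $A$ and $P'$ that of the right rules for $B$. By modularity, $P\cup P'$ translates the combined program, which has $2^K$ models. Call the atoms in $N(A)\cap N'(B)$ \emph{shared}, and let $s\le KD$ be their number. We first show that $s\ge K/h$.

For each model, choose an answer set $M$ of $P\cup P'$ with that visible part, and a derivation of the atoms of $M$, one at a time, from the reduct. Its \emph{trace} lists the shared atoms of $M$ in the order of derivation, each labeled with a side, $P$ or $P'$, that supplied the rule used. There are at most $(2s+1)^s$ traces.

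Suppose that the answer sets $M_1,M_2$ chosen for two different models have the same trace. They agree on the shared atoms. So
\[
M=(M_1\cap N(A))\cup(M_2\cap N'(B))
\]
agrees with $M_1$ on $N(A)$ and with $M_2$ on $N'(B)$. It satisfies $P\cup P'$, and its reduct is $P^{M_1}\cup P'^{M_2}$. Take the $P$-steps of the first derivation and the $P'$-steps of the second, and interleave them so that each step keeps its position relative to the shared atoms of the trace. A premise of a step is either an earlier shared atom or an unshared atom derived earlier on the same side. Thus we obtain a derivation of $M$, and $M$ is an answer set. Its left and right lists of truth values differ, contradicting faithfulness. Hence $2^K\le(2s+1)^s\le2^{hs}$, as claimed.

Let $U$ be the set of atoms that belong to $N'(x)$ for at least a fraction $1/(2KDh)$ of the strings $x\in\{0,1\}^\ell$. These fractions sum to at most $D$, so $|U|\le2KD^2h$.

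Now fix $A$ and choose $B$ uniformly at random. An atom outside $U$ belongs to $N'(B)$ with probability at most $1/(2Dh)$. Since $|N(A)|\le KD$, the expected number of shared atoms outside $U$ is at most $K/(2h)$. For every $B$ there are at least $K/h$ shared atoms, so $|U\cap N(A)|\ge K/(2h)$. Any polynomial $p(\ell)\ge2D^2h$ will do. \qed

\section{Proof of Theorem~\ref{thm:pref}}

By Theorem~\ref{thm:main}, it suffices to give $\exists\forall$-verifiers of degrees 1, 1, and 3, with unique witnesses in the first case. Each verifier first numbers the atoms and names by sorting.

\head{(a)}
A set $S$ is a candidate iff all its satisfaction degrees are defined and $S$ is an answer set of the program that chooses, for each ordered rule, the option given by its satisfaction degree. One direction is immediate. For the other, suppose that $S$ is an answer set for some choice of options. A rule whose body is false in $S$ has no effect under any option. If the body is true and option $j$ was chosen, then the satisfaction degree $d$ is defined and $d\le j$. If $d<j$, then option $j$ is deleted from the reduct, and replacing it by option $d$ adds a rule whose head is already in $S$. So the least model of the reduct remains $S$.

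Candidates can therefore be recognized in near-linear time. Under each criterion, two lists of satisfaction degrees can also be compared in near-linear time. The verifier accepts iff $y$ is all zeros, $S$ is a candidate, and $z$ does not encode a better candidate.

\head{(b)}
The verifier rejects programs with repeated indices. Represent a generalized answer set $G$ by its atoms other than $\m{isPreferred}$, and write $\m{Ap}(G)$ for its set of $\m{appl}$ atoms. By the splitting theorem, a set $G$ of atoms of $H^0_\Pi$, possibly with further $\m{appl}$ atoms of $H_\Pi$, represents a generalized answer set iff
\begin{itemize}
\item it is an answer set of $H^0_\Pi\cup\m{Ap}(G)$, and
\item the graph of its $\m{prefer}$ atoms has no cycle and no nonempty path between applied names.
\end{itemize}
Both conditions can be checked in near-linear time, the second by graph search. Given $G$, $G'$, and $(a,b)$, two more searches decide whether $G'$ dominates $G$ through $(a,b)$.

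With static preferences, all generalized answer sets have the same $\m{isPreferred}$ atoms. So if $\m{Ap}(G')\subseteq\m{Ap}(G)$, then whatever dominates $G'$ also dominates $G$. It follows that a candidate is minimal among the candidates iff it is minimal among all generalized answer sets.

Let $y$ encode $G$, and let $z$ encode $(G',a,b)$. The verifier checks that $G$ is a generalized answer set whose restriction to $\At(\Pi)$ is $S$. If $G'$ is a generalized answer set, it also checks that $G'$ does not dominate $G$ through $(a,b)$ and that $\m{Ap}(G')$ is not a proper subset of $\m{Ap}(G)$.

\head{(c)}
Now $y$ also contains, for each pair $(a',b')$ of names, an entry $G_{a'b'}$ that is either blank or a generalized answer set. The verifier checks all entries and performs the checks in (b), except that the last one is replaced by the following:
\begin{quote}
if $\m{Ap}(G')\subsetneq\m{Ap}(G)$, then some nonblank entry $G_{a'b'}$ dominates $G'$ through $(a',b')$.
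\end{quote}
If the verifier accepts for all $z$, then $G$ is undominated and every generalized answer set with a smaller set of $\m{appl}$ atoms is dominated. So $S$ is a model.

Conversely, let $G$ be a minimal candidate with restriction $S$. Choose $G_{a'b'}$ to be a generalized answer set containing $\m{appl}(a')$ and $\m{isPreferred}(a',b')$ whenever one exists. A generalized answer set $G'$ with $\m{Ap}(G')\subsetneq\m{Ap}(G)$ is not a candidate, so it is dominated through some pair $(a',b')$. Then $G_{a'b'}$ is nonblank and dominates it as well. Hence the verifier accepts for all $z$.

The number of names is at most near-linear, and each pair of names needs near-linear space and time. So the verifier has degree~3. \qed

\end{document}
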